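# Unique Factorization of Tripartite Entanglement and Asymptotic Conversion by Local Unitaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outside the lattice case, many copies of two bipartite pure states can be converted into each other by local unitaries (LU) exactly when their entropies and entropy variances are in the same ratio. We find the corresponding criterion for all finite-dimensional tripartite pure states, and hence for all bipartite mixed states. The setting is LU conversion with vanishing error and no communication, in which sublinearly many copies of a fixed catalyst may be borrowed. The criterion rests on a factorization theorem. Once the classical label common to all three parties and the pure entanglement held by pairs are separated off, what remains is a tensor product of prime states in exactly one way. Conversion is possible if and only if the mean and covariance of an explicit random vector, which counts primes and entropies, are proportional for the two states, together with second-order data of their pair entanglement. The condition is also necessary without a catalyst. For an entangled state with no common label and no pair entanglement, it reduces to exact LU equivalence of finitely many copies.

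## I. Introduction

Bipartite pure states are interconvertible by local operations and classical communication (LOCC) at the ratio of their entanglement entropies [1]. This does not mean that all the initial copies can be recovered afterwards [2]. Ito, Kumagai and Hayashi [3] asked which pairs of states admit a conversion that loses nothing. They proved that the condition is $S_\psi/V_\psi=S_\phi/V_\phi$, where $S$ and $V$ are the entropy and its variance. Apart from lattice states, local unitaries then suffice, even between states no finite tensor powers of which are LU equivalent. The effect is now called resonance [4].

Much less is known beyond bipartite pure states. Their conversion without communication was recently characterized in Ref. [5], which names mixed states as an open challenge. By purification, LU conversion of bipartite mixed states is the same problem as LU conversion of tripartite pure states. For the latter, Bennett et al. [6] sought a list of states from which all others can be built reversibly. No finite list suffices under LOCC [7], but this obstruction does not say when two given states are equivalent. Tensor decompositions and exact transformations of several multipartite states were studied in Refs. [8, 9]. To our knowledge, it was not known in what sense such a decomposition is unique.

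This paper answers the LU question of Ref. [3] for every tripartite pure state, allowing $o(n)$ copies of a fixed catalyst. We identify the prime states and prove unique factorization (Theorem 1). We show that the factorization withstands a small error independent of the number of copies (Theorem 2). We then obtain the necessary and sufficient condition for conversion (Theorem 3). No genericity, rank or non-lattice assumption is made. We do not prove a converse for LOCC.

The main difficulty comes from classical labels shared by exactly two parties. Those parties may apply opposite phases depending arbitrarily on the whole string of labels, so a symmetry of many copies need not respect the individual copies. We construct a transfer operator whose range is exactly the algebra unaffected by this freedom, and recover the factors from its spectrum.

Several ingredients have precedents. The normal form uses the Koashi–Imoto decomposition [10]. Removing label-dependent pair entanglement follows an idea of Ref. [11], and the states without primes are the sums of triangle states of Ref. [12]. Theorem 1 is analogous to McKenzie's theorem for relational structures [13]. Our basic transfer operator underlies quantum maximal correlation [14], and spectral arguments combined with junta theorems have been used for classical secure non-interactive simulation [15]. The cumulant argument is in the spirit of independent component analysis [16]. The phase lemma is akin to the theorem of Bene Watts and Helton on three-player XOR games [17].

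Section II introduces the prime factors. Section III gives the criterion and examples, and Sec. IV shows how a larger catalyst removes its second-order part. Section V concludes. The proofs are in the Appendices.

## II. Prime Factors of a Tripartite State

### A. The normal form

Unless stated otherwise, a state is a unit vector in a finite-dimensional space $\mathcal H_A\otimes\mathcal H_B\otimes\mathcal H_C$, with each local space restricted to the support of its marginal. Put

$$d(\psi,\phi):=\inf\|U\psi-U'\phi\|,$$

where $U,U'$ are products of local isometries into common spaces. We write $\psi\cong\phi$ for LU equivalence. By Uhlmann's theorem, $d/\sqrt2$ is the minimal Bures distance between the $AB$ marginals under local isometries. Thus all statements apply to bipartite mixed states.

We write $\psi=\bigoplus_g\sqrt{p_g}\,\psi_g$ when the states $\psi_g$ have orthogonal supports at all three parties. A state with no nontrivial decomposition of this kind is *connected*. A *pair decomposition* for $AB$ is an expression

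$$\psi=\bigoplus_x\eta_x\otimes\psi_x,\qquad \mathcal H_A=\bigoplus_xD_x\otimes\mathcal H_A^x,\quad \mathcal H_B=\bigoplus_x\bar D_x\otimes\mathcal H_B^x,\tag{1}$$

with unit vectors $\eta_x\in D_x\otimes\bar D_x$. The *label* $x$ is known to $A$ and $B$, who hold the *pair state* $\eta_x$.

**Lemma 1.** *Every state is uniquely a direct sum of connected states. Each of the pairs $AB$, $BC$, $CA$ has a unique finest pair decomposition. With labels $x,y,z$ respectively, these combine into*

$$\psi=\bigoplus_{x,y,z}\eta_x\otimes\eta_y\otimes\eta_z\otimes\psi_{xyz},\qquad\psi_{xyz}\in\mathcal H_A^{xz}\otimes\mathcal H_B^{xy}\otimes\mathcal H_C^{yz}.\tag{2}$$

*The state $\psi^\circ:=\bigoplus\psi_{xyz}$ has the same labels and trivial pair states, and it is connected if $\psi$ is. The decompositions of a tensor product are the products of the decompositions of its factors.*

We call $\psi^\circ$ the *core*, and call $\psi$ *reduced* if $\psi=\psi^\circ$. A *prime* is an entangled, connected, reduced state that is not LU equivalent to a tensor product of two entangled states. A *triangle* is a product of three bipartite pure states, one for each pair.

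### B. Uniqueness and stability

**Theorem 1.** *The core of a connected state is a tensor product of primes, uniquely up to order and LU equivalence. Every LU equivalence between products of primes carries the labels of each prime to the labels of an equivalent prime.*

Let $N_\pi(\psi)$ denote the multiplicity of the prime $\pi$ in the core of a connected state $\psi$.

**Theorem 2.** *For every finite set $\mathcal L$ of connected states there is $\varepsilon>0$ with the following property. Let $\Psi,\Phi$ be tensor products of any numbers of members of $\mathcal L$, and let $\triangle,\triangle'$ be arbitrary triangles. If*

$$d(\Psi\otimes\triangle,\Phi\otimes\triangle')<\varepsilon,$$

*then $N_\pi(\Psi)=N_\pi(\Phi)$ for every prime $\pi$.*

For comparison, $n$ and $n+1$ copies of a non-lattice bipartite state become LU equivalent as $n\to\infty$ [3]. In Theorem 2 not even one copy of a prime can be gained or lost, however much bipartite entanglement is supplied.

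## III. Conversion by Local Unitaries

### A. The necessary and sufficient condition

Decompose $\psi=\bigoplus_g\sqrt{p_g}\,\psi_g$ into connected states, and regard $g,x,y,z$ as random variables distributed by the Born rule. For a pair state $\eta$ with squared Schmidt coefficients $q$, let $S(\eta)$ and $V(\eta)$ be the mean and variance of $-\log q$ under $q$. Define the random vector

$$\Gamma_\psi(g):=\Big(-\log p_g,\ \big(N_\pi(\psi_g)\big)_\pi,\ \mathbb E[S(\eta_x)|g],\ \mathbb E[S(\eta_y)|g],\ \mathbb E[S(\eta_z)|g]\Big).$$

Only finitely many of its coordinates are nonzero. Put

$$\mu_\psi:=\mathbb E\,\Gamma_\psi,\qquad\Sigma_\psi:=\operatorname{Cov}\Gamma_\psi,\qquad V_\psi:=\mathbb E\big(V(\eta_x),V(\eta_y),V(\eta_z)\big).$$

One more invariant records how the pair entropies depend on the labels. Within $\psi_g$, the label $x=(x_i)$ has one independent component for each prime factor. Take the Hoeffding expansion of $S(\eta_x)$, that is, its unique expression as a sum of terms that depend on a set of components and are centered in each of them. Do likewise for $y$ and $z$. Join two prime factors if a nonzero term involves both.

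A *cluster* is the product of the primes in one resulting connected class, equipped with the three sums of nonconstant terms belonging to that class. Two clusters have the same type if an LU equivalence carries the three functions of one to those of the other. By Theorem 1, the types are well defined. Let $c_\psi$ list the expected number of clusters of each type in $\psi_g$. If the pair entropies are constant within each $\psi_g$, then $c_\psi$ only repeats the mean prime counts.

**Theorem 3.** *Let $\psi,\phi$ be tripartite pure states and $R>0$. The following are equivalent.*

*(i) There are a state $\chi$ and integers $k_n=o(n)$ and $m_n=Rn+o(n)$ such that*

$$d\big(\psi^{\otimes n}\otimes\chi^{\otimes k_n},\ \phi^{\otimes m_n}\otimes\chi^{\otimes k_n}\big)\to0.\tag{3}$$

*(ii) The invariants are proportional:*

$$(\mu_\psi,\Sigma_\psi,V_\psi,c_\psi)=R\,(\mu_\phi,\Sigma_\phi,V_\phi,c_\phi).\tag{4}$$

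*In that case one may take $m_n=\lfloor Rn\rfloor$.*

Since $k_n=0$ is allowed, (4) is necessary for unassisted conversion. The catalyst removes arithmetic obstructions, and it cannot be omitted in general. For example, maximally entangled states of ranks 2 and 3 satisfy (4), but $\min_m|n\log2-m\log3|$ does not tend to zero.

For bipartite pure states, (4) says $S_\psi=RS_\phi$ and $V_\psi=RV_\phi$, the condition of Ref. [3]. At the other extreme there is no nontrivial resonance.

**Corollary 1.** *Let $\psi$ be entangled, connected and reduced. Then (i) holds for some $R$ if and only if $\psi^{\otimes a}\cong\phi^{\otimes b}$ for some positive integers $a,b$.*

Indeed, $\mu_\psi=R\mu_\phi$ forces $\phi$ to be connected and reduced, with proportional prime counts. Conversely, all four invariants are additive under tensor products.

### B. Examples

The three-qubit state $W$ is prime. Its two-party marginals have operator Schmidt rank four, so by Lemma 2 below it has no labels and no pair entanglement. A nontrivial factorization of a three-qubit state would contain a bipartite factor. Consider

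$$\psi=\frac{W^{\otimes0}\oplus W^{\otimes3}\oplus W^{\otimes3}}{\sqrt3},\qquad\phi=\frac{W\oplus W\oplus W^{\otimes4}}{\sqrt3}.$$

Both prime counts have mean 2 and variance 2, so (4) holds with $R=1$. No tensor powers of these states are LU equivalent: the numbers of summands force equal powers, and then the largest prime counts differ. This is a resonance of tripartite entanglement.

Next consider

$$\psi_\theta=\frac1{\sqrt8}\sum_{x,y,z\in\{0,1\}}e^{i\theta xyz}|xz\rangle|xy\rangle|yz\rangle.$$

All one-party marginals are maximally mixed. For $e^{i\theta}\neq1$, Lemma 2 shows that the state is connected and reduced, with labels $x,y,z$. It is prime, since a factorization would give a connected three-qubit state in which one qubit carries two nontrivial labels.

An LU equivalence can only permute label values and apply local phases. It therefore preserves the alternating sum of the eight phases, up to sign. By Theorem 3, $\psi_\theta$ and $\psi_{\theta'}$ are not convertible at any rate unless $e^{i\theta'}=e^{\pm i\theta}$, although their entanglement spectra coincide.

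## IV. How to Remove the Second-Order Conditions

Following the idea in Ref. [3] of adding a supplementary state, we ask what a larger catalyst achieves.

**Theorem 4.** *If $\mu_\psi=R\mu_\phi$, there is a state $\chi$ for which (3) holds with $m_n=\lfloor Rn\rfloor$ whenever $k_n/n\to\infty$. Conversely, if (3) holds with $m_n=Rn+o(n)$ and $k_n=o(n^2)$, then $\mu_\psi=R\mu_\phi$.*

Thus for $n\ll k_n\ll n^2$, the conserved quantities are exactly the amounts of GHZ entanglement, of the three kinds of pair entanglement, and of each prime.

## V. Conclusion

### A. Summary

We have classified tripartite pure states, and with them bipartite mixed states, under LU conversion with vanishing error and sublinearly many copies of a catalyst. The classification separates a rigid part, the primes, from a flexible part consisting of the common label and the pair entanglement. Resonance arises only from the flexible part, and the scalar condition of Ref. [3] becomes the system (4).

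### B. Future works

We have not determined the limiting error when (4) fails, or the arithmetic conditions under which the catalyst can be dropped. It is also natural to ask whether $\mu_\psi$ is conserved by every asymptotically reversible LOCC conversion. Our proof uses an LU fidelity close to one and does not decide this.

## Appendix A: Transfer Operators and the Normal Form

For a density matrix $\rho$, put $\langle a,b\rangle=\operatorname{Tr}\rho^{1/2}a^\dagger\rho^{1/2}b$, with norm $\|\cdot\|_2$. A *Markov operator* is a unital completely positive map that is self-adjoint and positive semidefinite for this inner product. It is a contraction, and its powers converge to the $\rho$-preserving conditional expectation onto its fixed algebra. By Takesaki's theorem [18], that algebra is *modular*, meaning invariant under conjugation by $\rho^{it}$. We have

$$\operatorname{Fix}(T_1T_2T_1)=\operatorname{Fix}T_1\cap\operatorname{Fix}T_2,\qquad\operatorname{Fix}(T_1\otimes T_2)=\operatorname{Fix}T_1\otimes\operatorname{Fix}T_2.\tag{A1}$$

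The spectral gap below 1 of a tensor product is at least the smallest gap of its factors.

For a state $\psi$ with marginals $\rho_A,\rho_{AB},\dots$, define

$$\Lambda_{AB}(b)=\rho_A^{-1/2}\operatorname{Tr}_B[(1\otimes b)\rho_{AB}]\,\rho_A^{-1/2}.$$

This map is unital, and it is completely positive after a transposition. Its adjoint is $\Lambda_{BA}$, because $\langle a,\Lambda_{AB}b\rangle=\langle\psi|a^\dagger\otimes b|\psi\rangle$. Hence $T_B:=\Lambda_{AB}\Lambda_{BA}$ is a Markov operator on $A$ with the same range as $\Lambda_{AB}$. Define $T_C$ likewise, and put

$$\mathcal X:=\operatorname{Fix}T_B,\qquad\mathcal Z:=\operatorname{Fix}T_C.$$

We write $\operatorname{Com}$ for the commutant.

**Lemma 2.** *$\mathcal X=\operatorname{Com}\mathcal N$, where $\mathcal N$ is the smallest modular $*$-algebra containing the range of $T_C$. Moreover, $\mathcal X=\bigoplus_xB(D_x)\otimes1$ for a pair decomposition (1), and it contains the corresponding algebra of every pair decomposition.*

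*Proof.* The algebra of any pair decomposition is fixed by $T_B$, by direct computation.

Since $\mathcal N$ is modular, we can write $\mathcal N=\bigoplus1_{D_x}\otimes B(\mathcal H_A^x)$ and $\rho_A=\bigoplus\omega_x\otimes\rho_A^x$. The operator $\rho_A^{-1/2}\rho_{AC}\rho_A^{-1/2}$ lies in $\mathcal N\otimes B(\mathcal H_C)$, so $\rho_{AC}=\bigoplus\omega_x\otimes\rho^x_{AC}$. Uniqueness of purifications gives (1). Thus $\operatorname{Com}\mathcal N\subset\mathcal X$.

Conversely, let $a\in\mathcal X$ and $b=\Lambda_{BA}(a)$. The Schwarz inequality gives

$$a^\dagger a=T_B(a^\dagger a)\ge\Lambda_{AB}(bb^\dagger)\ge a^\dagger a,$$

and similarly for $aa^\dagger$. So $b\otimes1$ lies in the multiplicative domain of $\Lambda_{A,BC}$, with the order of products reversed. As $b\otimes1$ commutes with $1\otimes c$, the operator $a$ commutes with $\Lambda_{AC}(c)$. Since $\mathcal X$ is modular, it commutes with $\mathcal N$. ∎

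*Proof of Lemma 1.* Lemma 2 gives the finest pair decompositions. The algebra $\mathcal X$ lies in the range of $T_B$, so it commutes with $\mathcal Z$. The same holds at $B$ and $C$, which gives (2).

The projections defining direct sums are exactly those in the commutative algebra $\mathcal X\cap\mathcal Z$. This gives the unique decomposition into connected states. It also shows that $\psi$ is connected if and only if no nonconstant function of $x$ equals a function of $z$. The statement on products follows from (A1).

It remains to show that the core has no finer pair decomposition. Let $a$ belong to the algebra $\mathcal X$ of the core. Multiplying by label projections, we may assume that it maps the block $x'$ to the block $x$. It commutes with $z$, so $a=\bigoplus_za_z$. For any $e:D_{x'}\to D_x$, put $\hat a=e\otimes\bigoplus_z(1_{D_z}\otimes a_z)$.

The generators of $\mathcal N$ for $\psi$ are sums of generators for the core, tensored with maps $D_{z'}\to D_z$ and with the identity on each $D_x$. They commute with $\hat a$. Hence $\hat a$ lies in the algebra $\mathcal X$ of $\psi$, and $a$ is a multiple of a label projection. ∎

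## Appendix B: A Transfer Operator onto the Frame

Put $\mathcal A:=\operatorname{Com}\mathcal X\cap\operatorname{Com}\mathcal Z$. For a reduced state, $\mathcal A=\bigoplus_{x,z}B(\mathcal H_A^{xz})$. The *frame* of a reduced state consists of this algebra, its analogues at $B$ and $C$, and the restriction of the state to their tensor product. It determines each block $\psi_{xyz}$ up to a phase.

The *coupling* of a Markov operator $T$ is the mixed state $\tau_T$ on $A\bar A$ given by $\operatorname{Tr}\tau_T(a\otimes\bar b)=\langle b,Ta\rangle$. Purify it by a system $G$. In the resulting tripartite state, the transfer operator of $A$ through $\bar A$ is $T^2$. Let $T^c$ denote the transfer operator of $A$ through $G$. For a positive integer $\ell$, define

$$\Theta:=(T_B^\ell)^c\,(T_C^\ell)^c\,(T_B^\ell)^c.$$

This Markov operator is LU covariant and multiplicative under tensor products.

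**Lemma 3.** *Let two sequences of states, embedded in common local spaces, be at distance $o(1)$. Then their couplings of $T_B$, of $T_BT_CT_B$, and of any fixed power of $\Theta$ are at trace distance $o(1)$, regardless of the dimensions.*

*Proof.* Every bipartite mixed state with marginal $\rho$ is obtained from $\omega=|\sqrt\rho\rangle\langle\sqrt\rho|$ by a channel on one half. Two such states are *glued* by applying their channels to opposite halves, after complex conjugation of one of them.

Gluing is continuous. The Powers–Størmer inequality gives $\omega\approx\omega'$, and contractivity gives

$$(\mathcal E_1\otimes\mathcal E_2)\omega\approx(\mathcal E'_1\otimes\mathcal E_2)\omega'\approx(\mathcal E'_1\otimes\mathcal E_2)\omega\approx(\mathcal E'_1\otimes\mathcal E'_2)\omega'.$$

The coupling of $T_B$ is $\rho_{AB}$ glued to itself along $B$. Composition of maps corresponds to gluing of couplings. The operation $T\mapsto T^c$ is continuous by Uhlmann's theorem followed by a gluing. ∎

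**Lemma 4.** *The range of $\Theta$ lies in $\mathcal A$, and $\operatorname{Fix}\Theta=\mathcal X\cap\mathcal Z$. For a fixed state, $\Theta|_{\mathcal A}$ tends to the identity as $\ell\to\infty$.*

*Proof.* Apply Lemma 2 to the purified coupling of $T=T_B^\ell$. Since $T^2$ and $T_B$ have the same range and fixed points, $\operatorname{Fix}T^c=\mathcal Z$, and the range of $T^c$ lies in $\operatorname{Com}\mathcal X$. The same holds with $B$ and $C$ exchanged.

As $T^c$ is a $\mathcal Z$-bimodule map, it preserves $\operatorname{Com}\mathcal Z$. This proves the claim on the range, and (A1) gives the fixed points.

As $\ell\to\infty$, $T$ tends to the conditional expectation $E$ onto $\mathcal X$, so $T^c\to E^c$. By Lemma 2, $E^c$ fixes $\operatorname{Com}\mathcal X$. The same reasoning applies to $T_C$. ∎

Given a finite list of primes, we take $\ell$ so large that $\Theta$ is invertible on all their frame algebras. Its fixed points there are the scalars. For a triangle, $\Theta$ is the expectation onto the scalars.

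## Appendix C: Matching the Primes

Consider sequences, indexed by $n$, of states

$$\Omega=\bigotimes_i\pi_i\otimes\triangle,\qquad\Omega'=\bigotimes_j\pi'_j\otimes\triangle',\qquad\|\Omega-\Omega'\|\to0,\tag{C1}$$

embedded in common spaces by local isometries. The primes come from a fixed finite list, and the triangles are arbitrary. Operators are extended by zero. Put $\|a\|_\#^2=\|a\Omega\|^2+\|a^\dagger\Omega\|^2$.

**Proposition 1.** *For large $n$ there are a bijection $i\mapsto j(i)$ and LU equivalences $U_i:\pi_i\to\pi'_{j(i)}$ such that $\|a-U_iaU_i^\dagger\|_\#\to0$. The convergence is uniform in $i$ and in $a$ in the unit balls of the frame algebras of $\pi_i$.*

Fix a free ultrafilter, and take limits along it in Secs. C.1–C.4. A *site* $i$ now means a sequence of indices, up to agreement on a set in the ultrafilter. It has a definite prime $\pi_i$ and frame algebra $\mathcal A_i$. Constructions described for $A$ are also made for $B$ and $C$.

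### 1. The two sides generate the same algebra

For a finite set $I$ of sites, let $E_I$ be the state-preserving conditional expectation onto $\mathcal A_I=\bigotimes_{i\in I}\mathcal A_i$. It contracts the operator norm, commutes with $\Theta$, and is an orthogonal projection for both $\|\cdot\|_2$ and $\|\cdot\|_\#$.

Let $\mathfrak M$ consist of the bounded sequences $a$ with $E_Ia\to a$ in the limiting seminorm $\|\cdot\|_\#$ as $I$ increases, modulo null sequences. For $b\in\mathcal A_I$, the operator $\rho^{-1/2}b\rho^{1/2}$ is bounded independently of $n$, so $\|ab\Omega\|\le C_b\|a\Omega\|$. Approximating the right factor by its $E_I$ shows that $\mathfrak M$ is a $*$-algebra, with multiplication jointly $\#$-continuous on bounded sets. Joint moments of the three parties are therefore continuous on bounded sets. Define $\mathfrak M'$ from $\Omega'$ in the same way.

We claim that $\mathfrak M=\mathfrak M'$. We use the following theorem of Dinur, Friedgut, Kindler and O'Donnell [19].

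> For every $r$ and $\epsilon>0$ there are $\delta>0$ and $J_0$ such that, if $f:\{\pm1\}^M\to[-1,1]$ has Fourier weight at most $\delta$ above degree $r$, then $f$ is within $\epsilon$ in $L^2$ of a function of $J_0$ coordinates.

Let $w\in\mathcal A_i$ be Hermitian, with $\|w\|\le1$ and $\Theta w=\lambda w$, where $\lambda>0$. Lemma 3, applied to the powers $0,1,2$, gives $\|(\Theta'-\lambda)w\|'_2\to0$.

Choose an orthonormal basis $(e_{jl})_l$ of the centered Hermitian elements of each $\mathcal A'_j$. Products of these, with at most one factor per site, form an orthonormal basis of the range of $\Theta'$. On the span of products with more than $r$ factors, $\Theta'\le\lambda/2$, for some $r$ independent of $n$. Hence $w$ has vanishing weight there, and also outside the range of $\Theta'$.

Choose $c\in(0,1]$ so that $1+c\sum_ls_{jl}e_{jl}\ge0$ for all signs $s_{jl}$, and put

$$f(s)=\Big\langle\bigotimes_j\Big(1+c\sum_ls_{jl}e_{jl}\Big),\,w\Big\rangle'.$$

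This is the expectation of $w$ in a density matrix, so $|f|\le1$. Its Fourier coefficients of degree $h$ are $c^h$ times the coefficients of $w$. The quoted theorem gives a set $J$ of at most $J_0$ sites with $\lim\|w-E'_Jw\|_2\le c^{-r}\epsilon$.

For $u=w-E'_Jw$, orthogonality gives

$$\|u\Omega'\|^2=\operatorname{Tr}\rho'wu=\langle\rho^{-1/2}w\rho^{1/2},u\rangle+o(1)\le C_w\|u\|_2+o(1).$$

Thus $w\in\mathfrak M'$. Such $w$ span $\mathcal A_i$, so $\mathfrak M\subset\mathfrak M'$, and equality follows by symmetry. By Lemma 3, $\Theta=\Theta'$ on the $\|\cdot\|_2$-completion of $\mathfrak M$.

### 2. Additive generators

For $0<\lambda<1$, let $\mathcal N_{i,\lambda}$ be the unital algebra generated by the eigenvectors of $\Theta$ in $\mathcal A_i$ with eigenvalue greater than $\lambda$. Let $\mathcal V_{i,\lambda}$ be the projection of the $\lambda$-eigenspace in $\mathcal A_i$ onto $\mathcal N_{i,\lambda}^\perp$. These spaces are closed under adjoints. By induction on decreasing $\lambda$, together they generate $\mathcal A_i$.

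Let $\mathcal N_\lambda$ be the closed span of finite products of the algebras $\mathcal N_{i,\lambda}$. This space is the same on both sides. Indeed, if $w\in\mathcal A_i$ has eigenvalue greater than $\lambda$, so does $E'_Jw$. The latter is then a sum of products of single-site eigenvectors, each with eigenvalue greater than $\lambda$. These bounded approximations converge to $w$, and their products converge as well.

The full $\lambda$-eigenspace is spanned by single-site eigenvectors and by products of two or more nonconstant eigenvectors. The products lie in $\mathcal N_\lambda$. Projecting onto $\mathcal N_\lambda^\perp$ therefore gives

$$\bigoplus_i\mathcal V_{i,\lambda}=\bigoplus_j\mathcal V'_{j,\lambda}.$$

Let $\mathcal V_i$ be the direct sum, over the three parties, of the real spaces of Hermitian elements of $\sum_\lambda\mathcal V_{i,\lambda}$. We have shown

$$\bigoplus_i\mathcal V_i=\bigoplus_j\mathcal V'_j.\tag{C2}$$

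### 3. Matching the atoms

Define joint cumulants $\kappa(v_1,\dots,v_r)$ by the usual expansion of moments over set partitions, keeping the order of the operators within each block. Split each $\mathcal V_i$ into orthogonal subspaces that respect the three parties and have vanishing mixed cumulants. Continue until no further splitting is possible, and call the pieces *atoms*.

Vanishing of mixed cumulants means that moments factorize. Since the marginals are faithful, the frame of $\pi_i$ is the tensor product of the systems generated by its atoms. Mixed cumulants between different sites also vanish.

Let $e,e'$ be the orthogonal projections onto an atom of each side of (C2), and put $f=ee'e$. Take $v_1,\dots,v_r$ in the first atom, with $r\ge2$. Expand first in primed atoms and then in unprimed atoms. For every slot $l$ this gives

$$\kappa(e'v_1,\dots,e'v_r)=\kappa(v_1,\dots,e'v_l,\dots,v_r)=\kappa(v_1,\dots,fv_l,\dots,v_r).\tag{C3}$$

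The expansions are legitimate because their partial sums are the bounded approximations given by $E'_J$ and $E_I$.

By (C3), the self-adjoint operator $f$ can be moved between slots, so its eigenspaces have vanishing mixed cumulants. Hence $f$ is a scalar $t$ on the atom. If $t>0$, the same argument shows that $e'ee'$ is the scalar $t$ on the other atom. Applying (C3) in both directions gives

$$t^r\kappa(v,\dots,v)=\kappa(ee'v,\dots,ee'v)=t^2\kappa(v,\dots,v).$$

A nonconstant observable with finite spectrum is not Gaussian, so it has a nonzero cumulant of some order $r\ge3$. Thus $t=1$, and the two atoms coincide. By (C2), every atom of either side is an atom of the other.

### 4. Removing the phases

Let $\pi$ be any connected reduced state. Write $\pi=\sum_t\pi_t$, where $t=(a,b,c)$ runs over its nonzero blocks, with $a=(x,z)$, $b=(x,y)$ and $c=(y,z)$. Put $\pi^\theta=\sum_te^{i\theta_t}\pi_t$.

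**Lemma 5.** *Let $\alpha$ be a sequence of states of the form in (C1), and let $\beta$ be any sequence of states. Suppose that local contractions satisfy*

$$(U_A\otimes U_B\otimes U_C)(\pi\otimes\alpha)\approx\pi^\theta\otimes\beta.$$

*Suppose also that their commutators with the frame algebras of $\pi$ asymptotically annihilate $\pi\otimes\alpha$. Then $e^{i\theta_t}$ is a product of phases depending on $a$, on $b$ and on $c$.*

*Proof.* Average each contraction over conjugation by frame unitaries. This lets us assume $U_A=\bigoplus_a1\otimes u_a$, and similarly for $B$ and $C$, so that

$$(u_a\otimes v_b\otimes w_c)\alpha\approx e^{i\theta_t}\beta.$$

Multiply by the adjoint operators of a base block $t_0$, and take unitary polar parts. We may then assume that $\beta=\alpha$, that $\theta_{t_0}=0$, that all operators are unitary, and that those of $t_0$ are identities.

These operators belong to the group $G_A$ of sequences of unitaries that asymptotically preserve the marginal of $\alpha$, taken modulo those with $u\alpha\approx\alpha$, and to its analogues $G_B,G_C$. Let $H\subset G_A\times G_B\times G_C$ be the subgroup fixing $\alpha$ asymptotically up to a phase. Put

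$$X=\{u:(u,v,1)\in H\text{ for some }v\},\qquad Z=\{u:(u,1,w)\in H\text{ for some }w\}.$$

The commutator of two such triples acts only on $A$ and fixes $\alpha$, so $X$ and $Z$ commute. An element of $X\cap Z$ has $\|u\|_2\to1$ and is asymptotically fixed by $T_B$ and $T_C$. The operator $T_BT_CT_B$ of $\alpha$ has a uniform gap and only scalar fixed points. Hence $X\cap Z=U(1)$.

If two blocks $t,t'$ have the same $c$, then $u_a^{-1}u_{a'}\in X$. Steps of this kind connect all $a$ with a given $z$. Otherwise a class of such $a$ would define a projection that $C$ can reproduce on $\pi$. That projection would lie in $\mathcal Z$ without being a function of $z$. So the coset $u_{xz}X$ depends only on $z$, and likewise $u_{xz}Z$ depends only on $x$.

Since $\pi$ is connected, the bipartite graph of occurring pairs $(x,z)$ is connected. Thus every $u_{xz}$ lies in $XZ$, which modulo phases is the direct product of $X$ and $Z$. It follows that $u_{xz}=\xi_x\zeta_z$ up to a phase depending on $a$. Treating $B$ and $C$ in the same way, we obtain

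$$u_a\otimes v_b\otimes w_c=(\text{local phases})\cdot\mathbf x_x\,\mathbf y_y\,\mathbf z_z.$$

The three families on the right commute with one another and are trivial at $t_0$.

Comparing blocks with the same $c$ shows that $\mathbf x_x^{-1}\mathbf x_{x'}\in H$. These steps connect all $x$, so each $\mathbf x_x$ multiplies $\alpha$ by a phase depending on $x$. The same holds for $y$ and $z$, which proves the lemma. ∎

Suppose that $\pi_i$ shares some, but not all, of its atoms with $\pi'_j$. Its frame splits into a shared part 1 and a remaining part 2. Hence, for two entangled states $\pi^1,\pi^2$,

$$\pi_i=\sum_{t_1,t_2}e^{i\theta(t_1,t_2)}\pi^1_{t_1}\otimes\pi^2_{t_2}.$$

Take two copies of (C1), and swap the two copies of $\pi'_j$. This local unitary asymptotically fixes $\Omega^{\otimes2}$. On the frame of $\pi_i^{\otimes2}$ it acts as the exchange $F$ of the two parts 1. Its composition with $F$ therefore satisfies the hypotheses of Lemma 5 for $\pi_i^{\otimes2}$. So

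$$\theta(s_1,t_2)+\theta(t_1,s_2)-\theta(t_1,t_2)-\theta(s_1,s_2)$$

is a sum of local phases. Fixing $(s_1,s_2)$ gives $\pi_i\cong\pi^1\otimes\pi^2$, a contradiction.

By symmetry, every $\pi_i$ has exactly the atoms, and hence the frame, of one $\pi'_j$. The isomorphism of frames is implemented by local unitaries, which identify $\pi'_j$ with some $\pi_i^\theta$. Apply Lemma 5 to the local contractions obtained by composing the embedding of $\Omega$ with the adjoint of that of $\Omega'$. It shows that $\theta$ is removed by local block phases. These commute with the frame, so we obtain the required $U_i$.

### 5. Completion of the proofs

The conclusion holds for every sequence of sites and every free ultrafilter, which gives the uniformity in Proposition 1. Centered operators on different sites are orthogonal, so for large $n$ the matching is injective. By symmetry it is bijective. This proves Proposition 1.

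Factorizations into primes exist by Lemma 1 and induction on dimension. Proposition 1 for constant sequences gives the rest of Theorem 1.

For Theorem 2 we use embezzlement [20]. For any finite set of bipartite pure states $\eta$ and any accuracy, there is a bipartite pure state $\zeta$ that local isometries take to each $\eta\otimes\zeta$ within that accuracy. Apply these isometries controlled on $x$, $y$ and $z$. For a suitable triangle $\triangle_0$, this takes $\Psi^\circ\otimes\triangle_0$ arbitrarily close to $\Psi\otimes\triangle_0$ while preserving the labels, and likewise for $\Phi$. A sequence of counterexamples to Theorem 2 with $\varepsilon\to0$ would thus give (C1) with different prime counts, contradicting Proposition 1. ∎

## Appendix D: Matching the Labels

We extend resolutions of the identity to the common local spaces by enlarging one of their members.

**Lemma 6.** *Let $T,T'$ be sequences of Markov operators whose couplings are at trace distance $o(1)$. Suppose that $T$ has a uniform gap, and let $E$ project onto $\operatorname{Fix}T$. If $\{P'_u\}$ is a resolution of the identity by projections fixed by $T'$, then $\sum_u\|EP'_u\|_2^2\to1$.*

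*Proof.* For $h=\sum_u\pm P'_u$ we have $\langle h,Th\rangle\ge1-o(1)$, uniformly in the signs. The gap gives $\|Eh\|_2^2\ge1-o(1)$. Average over the signs. ∎

**Lemma 7.** *Let $\Psi=\bigoplus_g\sqrt{P(g)}\Psi_g$ and $\Phi=\bigoplus_h\sqrt{Q(h)}\Phi_h$ be the connected decompositions of tensor products of states from a finite list, with $\|\Psi-\Phi\|\to0$. Then there is a bijection $g\mapsto h$ between sets of probability $1-o(1)$ on which, uniformly, $P(g)/Q(h)\to1$ and $\|\Psi_g-\Phi_h\|\to0$.*

*Proof.* Let $P_g,P'_h$ be the label projections on $A$, and put $\nu(g,h)=\langle P_g,P'_h\rangle=\operatorname{Tr}\rho P_gP'_h$. This is a law of measurement outcomes on $|\sqrt\rho\rangle$, so it changes by $o(1)$ in total variation if $\rho$ is replaced by $\rho'$.

Lemma 6 for $T_BT_CT_B$ gives $\sum\nu(g,h)^2/P(g)\to1$. Thus $h$ is a function of $g$ with probability $1-o(1)$, and conversely by symmetry. For the resulting partial bijection, $\sum_g\|P_g\Psi-P'_h\Phi\|^2\to0$. Apply Markov's inequality. ∎

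In (C1), use the $U_i$ to identify the primes and their labels. Proposition 1 then gives $x_i=x'_i$ with high probability for each $i$. We need agreement of the entire strings.

**Lemma 8.** *Let $P_x,P'_x$ be the projections on $A$ onto the label strings in (C1). Then $\sum_x\|(P_x-P'_x)\Omega\|^2\to0$.*

*Proof.* Put $\nu(x,x')=\operatorname{Tr}\rho P_xP'_{x'}$. We must show that the set $\mathcal D=\{i:x_i\neq x'_i\}$ is empty with probability $1-o(1)$. We know that $\max_i\Pr[i\in\mathcal D]\to0$.

Let $E,E'$ be the conditional expectations onto $\mathcal X,\mathcal X'$, and define the measurements

$$M_{xx'}=P_xE(P'_{x'}),\qquad M'_{xx'}=P'_{x'}E'(P_x).$$

For families of operators write $c_u\sim c'_u$ when $\sum_u\|(c_u-c'_u)\Omega\|^2\to0$. Since $\|a\|_2\le\|a\Omega\|$ for Hermitian $a$, Lemma 6 for $T_B$ gives $E(P'_{x'})\sim P'_{x'}$. Left multiplication gives $M_{xx'}\sim P_xP'_{x'}$. On $\Omega$, the projection $P_x$ can be applied by $B$, so also $M_{xx'}\sim P'_{x'}P_x$. By symmetry $M\sim M'$.

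Apply $M\otimes\bar M$ and $M'\otimes\bar M'$ to nearby purifications of the couplings of $\Theta$ and $\Theta'$. The resulting families of vectors are close and have total squared norm $1-o(1)$. Their squared norms bound the outcome probabilities from below. Hence the two outcome laws are close in total variation.

These laws are explicit. Let $p$ be the label distribution and $K=\bigotimes_iK_i$ the reversible kernel $K(x,\tilde x)=\langle P_x,\Theta P_{\tilde x}\rangle/p(x)$. Since $\Theta$ averages out the triangle, we obtain

$$\nu(x,x')\nu(\tilde x,\tilde x')\frac{K(x,\tilde x)}{p(\tilde x)}\approx\nu(x,x')\nu(\tilde x,\tilde x')\frac{K(x',\tilde x')}{p(\tilde x')}\tag{D1}$$

in total variation. Composing these Markov steps shows that (D1) holds for every fixed power of $K$.

By Lemma 4, each $K_i$ is irreducible and tends to the identity as $\ell\to\infty$. Take a power at least the number of label values of each prime, and then take $\ell$ large. We may thus assume that every $K_i$ has positive entries, and that distinct rows have Bhattacharyya overlap at most $1/20$.

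Sample from the left side of (D1), and let $\tilde{\mathcal D}$ be the disagreement set of $(\tilde x,\tilde x')$. The logarithm $\Delta$ of the ratio of the right side to the left tends to zero in probability. Site by site,

$$\Delta=\Delta_1+\Delta_2+O(|\mathcal D\cap\tilde{\mathcal D}|),\qquad\Delta_1=\log\frac{K(x',\tilde x)}{K(x,\tilde x)},\quad\Delta_2=\log\frac{K(\tilde x',x)}{K(\tilde x,x)}.$$

Given $(x,x')$, we have $\mathbb E\,e^{\Delta_1/2}\le20^{-|\mathcal D|}$. So $\Pr[\Delta_1>-|\mathcal D|]\le0.1\Pr[\mathcal D\ne\emptyset]$, and likewise for $\Delta_2$ and $\tilde{\mathcal D}$.

By hypercontractivity of positive finite kernels and its tensorization [21], there is $s<2$, independent of $n$, with $\|Kf\|_{L^2}\le\|f\|_{L^s}$. Put $f_i=1[i\in\mathcal D]/\sqrt{|\mathcal D|}$. Apply this inequality to $\mathbb E[f_i|x]$ and use Hölder's inequality. With $0/0=0$,

$$\mathbb E\frac{|\mathcal D\cap\tilde{\mathcal D}|}{\sqrt{|\mathcal D||\tilde{\mathcal D}|}}\le\sum_i\|f_i\|_{L^2}\|f_i\|_{L^s}\le\max_i\Pr[i\in\mathcal D]^{1/s-1/2}\to0.$$

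Hence $\Pr[\Delta\le-1/2]\ge0.8\Pr[\mathcal D\neq\emptyset]-o(1)$, which proves the lemma. ∎

## Appendix E: Proofs of Theorems 3 and 4

### 1. Necessity

**Proposition 2.** *Let $\Psi,\Phi$ be tensor products of $O(L)$ connected states from a finite list, with $L\to\infty$ and $d(\Psi,\Phi)\to0$. Then their prime counts are eventually equal, and their mean pair entropies differ by $o(\sqrt L)$. Their mean pair variances and their cluster counts differ by $o(L)$.*

*Proof.* The first claim is Theorem 2. Pass to (C1) by the label-preserving embezzlement of Sec. C.5. Apply Lemma 8 to $x$ at $A$, to $y$ at $B$ and to $z$ at $C$. For a set of triples $(x,y,z)$ of probability $1-o(1)$, the normalized blocks of $\Psi$ and $\Phi$ are then at distance $o(1)$. Their core parts are LU equivalent.

The sorted marginal spectra of these blocks are close in $\ell^1$. Their random log-eigenvalues can therefore be coupled to differ by $o(1)$ in probability. These are sums of $O(L)$ independent bounded variables, so their means differ by $o(\sqrt L)$ and their variances by $o(L)$.

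At $A$, subtracting the core contribution leaves $S(\eta_x)+S(\eta_z)$ and $V(\eta_x)+V(\eta_z)$. Combining the three parties gives, in probability,

$$S(\eta_x)-S(\eta'_x)=o(\sqrt L),\qquad V(\eta_x)-V(\eta'_x)=o(L),$$

and likewise for $y$ and $z$. The second relation gives the claim on the mean variances.

The centered fourth moment of $S(\eta_x)-S(\eta'_x)$ is $O(L^2)$. So its mean is $o(\sqrt L)$ and its variance is $o(L)$. Its Hoeffding terms are orthogonal and belong to a finite set of functions, so only $o(L)$ of them are nonzero. Each involves boundedly many primes. Every cluster untouched by these terms is a cluster of both states. ∎

Suppose that (3) holds, and put $L=n+k_n$. Lemma 7 and Proposition 2 couple the global labels of the two sides so that

$$\sum_{l=1}^n\Gamma_\psi(g_l)+\sum_{l=1}^{k_n}\Gamma_\chi(u_l)=\sum_{l=1}^{m_n}\Gamma_\phi(h_l)+\sum_{l=1}^{k_n}\Gamma_\chi(u'_l)+o(\sqrt L)$$

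in probability. The two catalyst sums have equal means and fluctuate by $O(\sqrt{k_n})$. If $k_n=o(n^2)$, dividing by $n$ gives $\mu_\psi=R\mu_\phi$.

If $k_n=o(n)$, the first sums on the two sides differ by $o(\sqrt n)$. The central limit theorem then gives $\Sigma_\psi=R\Sigma_\phi$. The remaining claims of Proposition 2 and the law of large numbers give $V_\psi=RV_\phi$ and $c_\psi=Rc_\phi$.

### 2. Achievability

Let $q=(1/6,1/3,1/2)$.

**Lemma 9.** *Let $k\to\infty$. Let $g,h$ be coupled finite random variables with laws $P,Q$, carrying statistics $N,N'\in\mathbb Z^r$ and $s,s'\in\mathbb R^3$. Suppose that $\log P(g)-\log Q(h)$, $N-N'$ and $s-s'$ are $o(\sqrt k)$ in probability. Append to each variable $k$ independent samples of $q$ and $r$ groups of $k$ fair bits, and add the group sums to its integer statistics.*

*Then there is a bijection between sets of enlarged outcomes of probability $1-o(1)$ that preserves probabilities up to a factor $1+o(1)$, the integer statistics exactly, and the real statistics up to $o(\sqrt k)$.*

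*Proof.* Shifting binomial or multinomial counts by $o(\sqrt k)$ changes their law by $o(1)$ in total variation. Shifts of the bit counts cancel $N-N'$. Since $\log2/\log3$ is irrational, shifts of the $q$-counts cancel the difference of log-probabilities up to $o(1)$. This gives a coupling with the three required properties.

Partition the outcomes into cells by their integer statistics and by randomly offset grids in the other quantities. Choose the widths much larger than the coupling errors, but still $o(1)$ for the log-probability and $o(\sqrt k)$ for the real statistics. For some offsets, the two laws of the cell are at distance $o(1)$. Within a cell, all outcomes have the same probability up to a factor $1+o(1)$. Matching as many as possible in each cell leaves mass $o(1)$. ∎

Let $\chi$ be the tensor product of the following states:

- the state $\sum_u\sqrt{q_u}|uuu\rangle$;
- for each of the three pairs, the state $\sum_u\sqrt{q_u}|uu\rangle$;
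- for each prime $\pi$ occurring in $\psi$ or $\phi$, the state $(\pi\oplus|000\rangle)/\sqrt2$.

Assume (4), and let $m=\lfloor Rn\rfloor$. By the central limit theorem, the sums of $\Gamma$ for $\psi^{\otimes n}$ and $\phi^{\otimes m}$ can be coupled to differ by $o(\sqrt n)$ in probability. Choose $k=o(n)$ so large that this difference is $o(\sqrt k)$ and that $k/n^{2/3}\to\infty$.

Lemma 9 matches the connected summands of the two states in (3). Matched summands have asymptotically equal weights, equal prime counts, and mean pair entropies within $o(\sqrt k)$. Outside a set of vanishing probability, (4) also makes their cluster counts and mean pair variances agree within $O(n^{2/3})$.

For each matched pair, choose an LU equivalence of cores that respects clusters except on $O(n^{2/3})$ primes. Under it, $S(\eta_x)-S(\eta'_x)$ has mean $o(\sqrt k)$ and variance $O(n^{2/3})$. Moreover, $V(\eta_x)-V(\eta'_x)=O(n^{2/3})$ with high probability.

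A sum of independent, uniformly bounded variables is within $O(1)$ in Wasserstein distance of the Gaussian with the same mean and variance. Hence, for most $x$, the logarithms of the squared Schmidt coefficients of $\eta_x$ and $\eta'_x$ can be coupled within $o(\sqrt k)$. Here we have set aside the catalyst's own pair states. Lemma 9 with $r=0$ now gives local isometries converting $\eta_x$ into $\eta'_x$, with error $o(1)$, in the presence of those pair states. The same holds for $y$ and $z$.

Each party applies the matching of summands, its part of the equivalence of cores, and these isometries controlled on its two labels. The resulting overlap tends to one, which proves Theorem 3.

For Theorem 4, couple the two sides independently and use any equivalence of the matched cores. When $\mu_\psi=R\mu_\phi$, every discrepancy above is $O(\sqrt n)+o(\sqrt k)$ in probability. This is $o(\sqrt k)$ when $k/n\to\infty$, so the same construction applies. ∎
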